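# The cost of unknown margins in estimating the conditional tail dependence coefficient under the Ledford–Tawn model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of a $\beta$-Hölder conditional tail dependence coefficient $\eta$ with $p$ covariates. The joint tail is assumed to follow the Ledford–Tawn model on a cone around the diagonal, with a remainder of power order $\tau$. The covariate density is $s$-Hölder, and so are the unknown conditional margins, in total variation. We express $\eta$, up to the remainder, as a ratio of two rank probabilities involving three observations. From this we obtain a bias-corrected estimator, and we prove a minimax lower bound. When $1+p/s\le\tau(1+p/\beta)$, the upper and lower bounds agree up to constants. For $s=\beta$, $\tau\ge1$ and $\eta\ge\eta_*$ with $\eta_*\in(0,1)$, the rate with known margins is attainable if and only if $p/s\le2\tau+2/\eta_*-1$.

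*AMS subject classifications:* primary 62G32; secondary 62C20.

*Keywords:* Coefficient of tail dependence; Local ranks; Minimax rate; U-statistic.

## 1. Introduction

The coefficient of tail dependence measures how quickly simultaneous extremes become rare once the margins have been standardized. In the presence of covariates, the standardization has to be learned locally, from the few extreme observations available near each covariate value. This may limit the accuracy with which the coefficient can be estimated.

Let $(Y^{(1)},Y^{(2)})$ be observed with a covariate $X\in[0,1]^p$, and let $F_j(\cdot|x)$ be the continuous conditional margins. Put $V^{(j)}:=1-F_j(Y^{(j)}|X)$ and
$$Q(u,v|x):=\Pr(V^{(1)}\le u,\ V^{(2)}\le v\mid X=x).$$
Goegebeur, Guillou, Ho and Qin [6] work with a Hall-type expansion of $Q(u,u|x)$ with leading term $C(x)u^{1/\eta(x)}$. They prove asymptotic normality of a robust estimator of $\eta(x)$, with known and with estimated margins. In the second case their conditions allow only slow rates. For the Farlie–Gumbel–Morgenstern copula with three covariates and Lipschitz smoothness, the error cannot be made smaller than $n^{-1/20}$ under those conditions, against about $n^{-1/7}$ with known margins.

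We ask how much of this loss is necessary, under two stronger assumptions. The expansion holds on a cone around the diagonal, in the spirit of Ledford and Tawn [11] and of [3]. The margins are Hölder in total variation, as in [12], rather than in Kolmogorov distance. In the example, the minimax rate turns out to be $n^{-1/(4+p)}$ for $p\le5$, as with known margins, and $n^{-2/(3+3p)}$ for $p\ge5$.

The upper bound uses homogeneity of the joint tail twice. It gives an estimating equation for $\eta$ that remains valid when the marginal thresholds are misplaced. It also allows the remaining bias to be estimated from joint exceedances of moderate levels, which are plentiful. The lower bound hides a change of $\eta$ in the correlation between small perturbations of the margins and the asymmetry of the joint tail.

Rates for conditional tail indices are discussed in [2,4], and the effect of estimated conditional margins on non-extreme copula estimation in [14]. Integrals of the joint tail function over rectangles are used in [10] for parametric estimation without covariates. We borrow bias correction by U-statistics from [15], and telescoping over levels from [5]. Lower bounds based on two correlated perturbations come from [16] and were localized in [9]; see [1,8] for constructions with uniform design. We are not aware of a published minimax result for $\eta(x)$ with unknown margins.

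Section 2 defines the model and records the benchmark with known margins. Section 3 contains the main results, and Section 4 compares them with [6]. Proofs are in the Appendix.

## 2. Case of known margins

Fix $x_0\in(0,1)^p$, $s,\beta\in(0,1]$, $\tau>0$ and $\bar\kappa>1$. Write $\kappa(x):=1/\eta(x)$ and $\nu:=p/s$, and let $\|\cdot\|$ be the maximum norm. Throughout, $M$ is a constant that is large enough in terms of $p,\tau,\bar\kappa$. The following conditions are imposed for all $x,x'\in[0,1]^p$.

**Assumption $(\mathcal D)$.** The density $f$ of $X$ satisfies $1/M\le f\le M$ and $|f(x)-f(x')|\le M\|x-x'\|^s$.

**Assumption $(\mathcal F)$.** For $j=1,2$, $F_j(\cdot|x)$ is continuous, and its total variation distance from $F_j(\cdot|x')$ is at most $M\|x-x'\|^s$.

**Assumption $(\mathcal L)$.** We have $\kappa(x)\ge1$, $\kappa(x_0)\le\bar\kappa$ and $|\kappa(x)-\kappa(x')|\le M\|x-x'\|^\beta$. On the cone $\Gamma:=\{(u,v)\in(0,\infty)^2:1/3\le u/v\le3\}$ there is a continuous function $\Lambda(\cdot,\cdot|x)$, homogeneous of order $\kappa(x)$, such that $C(x):=\Lambda(1,1|x)\in[1/M,M]$ and
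$$|Q(u,v|x)-\Lambda(u,v|x)|\le M\max(u,v)^{\kappa(x)+\tau},\qquad(u,v)\in\Gamma\cap(0,1]^2.\tag{1}$$

The function $\Lambda$ need not be differentiable in $(u,v)$ or continuous in $x$. As in [7], the remainder is bounded by a power, but need not be regularly varying.

Let $\mathcal P$ be the class of laws satisfying these assumptions. For $n$ independent observations, set
$$R_n:=\inf_{\widehat\eta}\sup_{P\in\mathcal P}\big[E\{\widehat\eta-\eta(x_0)\}^2\big]^{1/2}.$$
Let $R_n^\circ$ be the same quantity when the estimator may use $F_1$ and $F_2$. The symbols $\lesssim$, $\asymp$ and $O$ refer to large $n$, with constants uniform over $\mathcal P$.

Given $\epsilon>0$, we always write
$$t:=\epsilon^{1/\tau},\qquad h:=\epsilon^{1/\beta}.$$
Let $\mathcal N(z)$ count the observations with $\|X_i-x_0\|\le h$ and $\max_jV_i^{(j)}\le z$. A local version of Peng's estimator [13] is
$$\widetilde\kappa:=\log_2\{\mathcal N(2t)/\mathcal N(t)\},\tag{2}$$
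truncated to $[1,\bar\kappa]$. Ratios with zero denominator are set to one.

**Theorem 2.1.** *Let $D_1:=2+p/\beta+\bar\kappa/\tau$. Then $R_n^\circ\asymp n^{-1/D_1}$, and this rate is attained by $1/\widetilde\kappa$ with $\epsilon=n^{-1/D_1}$.*

This is the expected combination of the rates of Hall and Welsh [7] and Stone [17], and serves only as a benchmark.

## 3. Case of unknown margins

Take three independent pairs $V,V',V''$ with distribution function $Q(\cdot,\cdot|x)$. Say that $V$ *wins* in the first coordinate if $V^{(1)}\le V'^{(1)}$, and in the second if $V^{(2)}\le V''^{(2)}$. A win means having the larger response, so it can be observed without knowing the margins. For intervals $I_j=(l_j,r_j]$, let $P_m$ be the probability that $V$ has exactly $m$ wins and
$$\max(V^{(1)},V'^{(1)})\in I_1,\qquad\max(V^{(2)},V''^{(2)})\in I_2.$$

**Proposition 3.1.** *Assume $(\mathcal L)$. If the closure of $I_1\times I_2$ lies in $\Gamma\cap(0,z]^2$, with $z\le1$, then*
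$$|P_2-\eta(x)P_1|\le7Mz^{\kappa(x)+2+\tau}.$$

Thus, in the tail, $\eta$ is the odds of two wins against one. The exact position of the intervals is irrelevant, so crude marginal estimates suffice to place them.

To define the estimator, set
$$D_2:=1+\frac p{2\beta}+\frac\nu2+\frac{1+\nu}{2\tau},\qquad D_3:=(1+\nu)\Big(\frac12+\frac1\tau\Big),\qquad D:=\max(D_1,D_2,D_3),$$
and
$$\epsilon:=n^{-1/D},\qquad c:=(nt)^{-1/p},\qquad e_n:=(nt^{1+\nu})^{-1/(2+\nu)}.$$
We use three disjoint subsamples of size $N:=\lfloor n/3\rfloor$.

Divide $[0,1]^p$ into $\lceil(te_n)^{-1/s}\rceil^p$ equal cubes. In the cube containing $x$, take the empirical survival function of the values $Y_i^{(j)}$ from the first subsample. Interpolate it to a continuous, strictly decreasing function $\widehat G_j(\cdot|x)$ from $\mathbb R$ onto $(0,1)$, changing it by at most two divided by the number of points. In an empty cube, use any fixed such function.

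From the second subsample, compute $\widetilde\kappa$ by (2), with $\widehat G_j(Y_i^{(j)}|X_i)$ in place of $V_i^{(j)}$. Holding $\widehat G_j$ fixed, put
$$\gamma_j(z|x):=\Pr\{\widehat G_j(Y^{(j)}|x)\le z\mid X=x\},\qquad\delta_n:=(e_n+\epsilon)\ln n.$$

**Lemma 3.1.** *Uniformly over $\mathcal P$, with probability $1-O(1/n)$, we have $|\widetilde\kappa-\kappa(x_0)|\lesssim\delta_n$ and $|\gamma_j(z|x)/z-1|\le\delta_n$ for all $j$, $x$ and $z\in[t,1)$.*

For $m=1,2$, let $\phi_m(v_1,v_2;u_1,u_2)$ be the indicator that $\max(v_j,u_j)\in(1,2]$ for both $j$, and that $v_j\le u_j$ for exactly $m$ values of $j$. Let $K$ be a bounded density supported in the unit ball, and $K_b:=b^{-p}K(\cdot/b)$. Define $T_m(z,b,b')$ as the average, over distinct indices $i,i',i''$ in the third subsample, of
$$K_h(x_0-X_i)K_b(X_i-X_{i'})K_{b'}(X_i-X_{i''})\,
\phi_m\bigg\{\frac{\widehat G_1(Y_i^{(1)}|X_i)}z,\frac{\widehat G_2(Y_i^{(2)}|X_i)}z;\frac{\widehat G_1(Y_{i'}^{(1)}|X_i)}t,\frac{\widehat G_2(Y_{i''}^{(2)}|X_i)}t\bigg\}.$$

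The statistic $T_m(t,c,c)$ is the local empirical counterpart of $P_m$. It is biased because the three covariate values differ. We estimate this bias scale by scale. Finer scales contribute less, so for them the joint tail can be read at a less extreme level.

Let $L$ be the least nonnegative integer with $2^{-L}c^s\le t\epsilon$. For $0\le\ell\le L$, set $b_\ell:=2^{(\ell-L)/s}c$ and $t_\ell:=2^{-3\ell/(2\tau)}/4$. Define
$$\begin{aligned}T_m^*:=T_m(t,c,c)+\sum_{\ell=1}^L(t/t_\ell)^{\widetilde\kappa}\big\{&T_m(t_\ell,b_{\ell-1},c)-T_m(t_\ell,b_\ell,c)\\&+T_m(t_\ell,c,b_{\ell-1})-T_m(t_\ell,c,b_\ell)\big\}.\end{aligned}\tag{3}$$
Our estimator $\widehat\eta_n$ is $T_2^*/T_1^*$, truncated to $[0,1]$.

**Theorem 3.1.** *We have $\sup_{P\in\mathcal P}E\{\widehat\eta_n-\eta(x_0)\}^2\lesssim n^{-2/D}$.*

**Theorem 3.2.** *We have $R_n\gtrsim n^{-1/\max(D_1,D_2)}$. This remains true if $X$ is known to be uniform and $C$ is required to be Hölder with constant $M$ and any fixed exponent smaller than $\beta$.*

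Since $D_3\le D_2$ is equivalent to $1+p/s\le\tau(1+p/\beta)$, the two theorems give our main result.

**Corollary 3.1.** *If $D_3\le\max(D_1,D_2)$, and in particular if $1+p/s\le\tau(1+p/\beta)$, then*
$$R_n\asymp n^{-1/\max(D_1,D_2)}.$$
*If $s=\beta$ and $\tau\ge1$, then $R_n\asymp R_n^\circ$ if and only if $p/s\le2\tau+2\bar\kappa-1$.*

When $D_1$ strictly dominates, slight undersmoothing gives a normal limit. Let $\Lambda^*$ be the measure on $[1,2]^2$ with $\Lambda^*([1,u]\times[1,v])=\Lambda(u,v|x_0)$. Put
$$w(v):=\min\{1,(2-v)_+\},\qquad\bar w(v):=2\,\mathbb 1_{(v\le2)}-\mathbb 1_{(v\le1)},$$
$$\psi(u,v):=\{1+2\eta(x_0)\}w(u)w(v)-\eta(x_0)\{\bar w(u)w(v)+w(u)\bar w(v)\}.$$

**Theorem 3.3.** *Suppose $D_1>\max(D_2,D_3)$. Fix $P\in\mathcal P$ with $\kappa(x_0)=\bar\kappa$ and with $\Lambda(\cdot,\cdot|x)\to\Lambda(\cdot,\cdot|x_0)$ uniformly on $[1,2]^2$ as $x\to x_0$. Let $\lambda_n\to\infty$ with $\lambda_n\le\ln n$. Keep $\widehat G_j$ and $\widetilde\kappa$, but construct (3) with $h_n:=h/\lambda_n$ and $\lambda_nc$ in place of $h$ and $c$. Then*
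$$\sqrt{Nh_n^pt^{\bar\kappa}f(x_0)}\,\{\widehat\eta_n-\eta(x_0)\}$$
*converges in distribution to a centered normal law with variance*
$$\frac{\|K\|_2^2\int\psi^2\,d\Lambda^*}{\big\{\bar\kappa\int_{[1,2]^2}\Lambda(u,v|x_0)\,du\,dv\big\}^2}.$$

The normalizing factor has order $n^{1/D_1}\lambda_n^{-p/2}$.

## 4. A comparison of rates

Consider a law with $\kappa(x_0)=\bar\kappa$ whose relative remainder on the diagonal has exact order $u^\tau$. Apply [6, Theorem 3.2] with marginal Hölder exponent $s$, bandwidth $h_n$ and threshold $u_n$. Its normalizing factor has order $k_n^{1/2}$, where $k_n:=nh_n^pu_n^{-\bar\kappa}$.

Condition (10) of [6] forces $nh_n^p\lesssim n^{1/(2+\nu)}$, and condition (6) there forces $k_n\lesssim u_n^{2\tau}$. Hence
$$k_n^{1/2}\lesssim n^{1/D_G},\qquad D_G:=(2+\nu)(2+\bar\kappa/\tau).$$
We have $D_3<D_G$ and $2D_2<D_1+D_G$. Thus $D<D_G$ whenever $D_1<D_G$, which includes all cases with $s\le\beta$.

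The Farlie–Gumbel–Morgenstern copulas used in [6] satisfy (1) with $\kappa=2$ and $\tau=1$. For these exponents and $s=\beta=1$, the rates are as follows.

| $p$ | Limit of [6, Theorem 3.2] | Minimax, unknown margins | Minimax, known margins |
|---|---|---|---|
| 1 | $n^{-1/12}$ | $n^{-1/5}$ | $n^{-1/5}$ |
| 3 | $n^{-1/20}$ | $n^{-1/7}$ | $n^{-1/7}$ |
| 5 | $n^{-1/28}$ | $n^{-1/9}$ | $n^{-1/9}$ |
| 7 | $n^{-1/36}$ | $n^{-1/12}$ | $n^{-1/11}$ |

For $p=5$, the rate $n^{-1/9}$ is reached although Lemma 3.1 controls the marginal tail probabilities only to relative accuracy $n^{-1/21}\ln n$.

The table compares proved rates. We do not show that the estimator of [6] must be this slow, and we do not study contamination. Assumption $(\mathcal L)$ excludes copulas whose convergence off the diagonal is logarithmic, such as the BB6 example of [6].

Two questions remain open. Our bounds do not match when $D_3>\max(D_1,D_2)$. Also, the lower bound involving $D_2$ uses tail shapes that are discontinuous in $x$ off the diagonal, so smoothness of $\Lambda$ in $x$ might permit a faster rate.

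## Appendix. Proofs

**Proof of Proposition 3.1.** More generally, let $V$ have distribution function $S$, and let its two opponents have laws $\sigma_1,\sigma_2$, all three being independent. We have
$$\mathbb 1_{\{\max(v,u)\in I_j\}}=\mathbb 1_{(v\le r_j)}\mathbb 1_{(u\le r_j)}-\mathbb 1_{(v\le l_j)}\mathbb 1_{(u\le l_j)}.$$
Counting wins therefore gives $P_m=\Phi_m(S,\sigma_1,\sigma_2)$, where
$$\begin{aligned}\Phi_2&=\int_{I_1\times I_2}S\,d\sigma_1\,d\sigma_2,\\
\Phi_1+2\Phi_2&=\int_{I_2}\Big[\sigma_1([0,u])S(u,v)\Big]_{u=l_1}^{u=r_1}\sigma_2(dv)+\int_{I_1}\Big[\sigma_2([0,v])S(u,v)\Big]_{v=l_2}^{v=r_2}\sigma_1(du).\end{aligned}$$
These formulas define trilinear forms on bounded functions and signed measures. With the supremum norm on the closed rectangle and total variation norms on $[0,r_j]$,
$$|\Phi_m(S,\sigma_1,\sigma_2)|\le6\|S\|_\infty\|\sigma_1\|\|\sigma_2\|.\tag{4}$$
For $m=2$ the constant can be taken to be one.

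Now take Lebesgue measures and $S=\Lambda$. By homogeneity, the integral of $\Lambda$ over $yI_1\times yI_2$ equals $y^{\kappa(x)+2}\Phi_2$. Differentiating at $y=1$ gives $\Phi_1+2\Phi_2=\{\kappa(x)+2\}\Phi_2$, that is, $\Phi_2=\eta(x)\Phi_1$. Apply (1) and (4) to $Q-\Lambda$ to conclude. ∎

**Proof of the upper bound in Theorem 2.1.** For $\|x-x_0\|\le h$, we have $Q(2t,2t|x)/Q(t,t|x)=2^{\kappa(x_0)}\{1+O(\epsilon)\}$. The ratio of the means of the two binomial counts in (2) has the same expansion. Both means are $\gtrsim nh^pt^{\bar\kappa}=\epsilon^{-2}$, so the counts have relative variance $O(\epsilon^2)$.

By Chebyshev's inequality, each count is at least half its mean outside an event of probability $O(\epsilon^2)$. The logarithm is Lipschitz on $[1/2,\infty)$ and $\widetilde\kappa$ is bounded, so the mean squared error is $O(\epsilon^2)$. ∎

**Proof of Lemma 3.1.** Since $D\ge D_3$,
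$$nt^{1+\nu}\ge\epsilon^{-(1+\nu)/2},\tag{5}$$
so $e_n$ is a negative power of $n$. There are $O(n)$ cubes. By Chernoff's inequality, with probability $1-O(1/n)$, each contains $\gtrsim n(te_n)^\nu=1/(te_n^2)$ points.

Given which observations fall in a cube, their $j$th responses are independent with a common continuous survival function $G$. By $(\mathcal F)$, $|G-\{1-F_j(\cdot|x)\}|\le Mte_n$ for $x$ in that cube. Apply Bernstein's inequality at points where $G$ takes the values $1/n,2/n,\ldots$, and use monotonicity between them. A union bound gives, with probability $1-O(1/n)$,
$$|\widehat G_j(y|x)-\{1-F_j(y|x)\}|\lesssim e_n\sqrt{\ln n}\,\max\{1-F_j(y|x),t\}$$
for all $j,x,y$. Taking $y=\widehat G_j^{-1}(z|x)$ proves the claim on $\gamma_j$.

On this event, put $S_z(u,v):=Q\{\gamma_1(zu|x),\gamma_2(zv|x)|x\}$. For $(u,v)\in[1,2]^2$ and $t\le z\le1/4$, this lies between the values of $Q$ at the two points $(1\pm\delta_n)z(u,v)$. Hence
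$$S_z(u,v)=z^{\kappa(x)}\{\Lambda(u,v|x)+O(z^\tau+\delta_n)\}.\tag{6}$$
Here $\Lambda\asymp1$ on $[1,2]^2$, because it inherits monotonicity from $Q$.

By (6), the counts defining $\widetilde\kappa$ have conditional means $\gtrsim\epsilon^{-2}$, with ratio $2^{\kappa(x_0)}\{1+O(\delta_n)\}$. By Chernoff's inequality, their relative deviations are at most $\epsilon\ln n$ with probability $1-O(1/n)$. ∎

**Proof of Theorem 3.1.** We condition on the first two subsamples and work on the event of Lemma 3.1. Its complement contributes $O(1/n)$ to the risk. Write $\kappa:=\kappa(x_0)$. Since $\epsilon\ln n\to0$, we have $z^{\kappa(x)}\sim z^\kappa$ uniformly for $\|x-x_0\|\le h$ and $z\in[t,1]$.

Put $a_n:=c^s/t=(nt^{1+\nu})^{-1/\nu}$. By (5), $a_n\le\epsilon^{(1+\nu)/(2\nu)}$ and $a_ne_n\le\epsilon^{(1+\nu)^2/\{\nu(2+\nu)\}}$. The first exponent exceeds $1/2$ and the second exceeds $1$, so
$$a_n^2+a_n\delta_n\ln n=o(\epsilon).\tag{7}$$
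In particular $2^L\lesssim\epsilon^{-1/2}$, whence
$$(t/t_L)^\tau\asymp\epsilon2^{3L/2}\lesssim\min(2^{-L/2},\epsilon^{1/4}).\tag{8}$$
Thus all $t_\ell$ lie in $[t,1/4]$. Also $c\le h$, since $nh^pt\to\infty$.

*Step 1: expectations.* Fix $x$ with $\|x-x_0\|\le h$. Define measures on $[0,2]$ by
$$\sigma_{j,b}(\cdot):=\frac1t\int K_b(x-x')f(x')\Pr\{\widehat G_j(Y^{(j)}|x)/t\in\cdot\mid X=x'\}\,dx',$$
$$\sigma_{j,0}(\cdot):=\frac{f(x)}t\Pr\{\widehat G_j(Y^{(j)}|x)/t\in\cdot\mid X=x\}.$$
By Lemma 3.1, $(\mathcal D)$ and $(\mathcal F)$, for $0\le b\le c$,
$$\|\sigma_{j,b}\|\lesssim1,\qquad\|\sigma_{j,b}-\sigma_{j,0}\|\lesssim b^s/t.\tag{9}$$
With $I_1=I_2=(1,2]$ in the forms $\Phi_m$,
$$ET_m(z,b,b')=t^2\int K_h(x_0-x)f(x)\,\Phi_m(S_z,\sigma_{1,b},\sigma_{2,b'})\,dx.\tag{10}$$

By (6) and Lemma 3.1,
$$\|(t/t_\ell)^{\widetilde\kappa}S_{t_\ell}-S_t\|_\infty\lesssim t^\kappa(t_\ell^\tau+\delta_n\ln n).$$
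Insert (10) into (3), and replace each $(t/t_\ell)^{\widetilde\kappa}S_{t_\ell}$ by $S_t$. By (4), (7) and (9), this changes the sum of the forms by at most a constant times
$$t^\kappa\sum_{\ell=1}^L\frac{b_\ell^s}t(t_\ell^\tau+\delta_n\ln n)\lesssim t^\kappa\Big(\epsilon\sum_{\ell\ge1}2^{-\ell/2}+a_n\delta_n\ln n\Big)\lesssim t^\kappa\epsilon.$$
After the replacement, the sum telescopes to
$$\Phi_m(S_t,\sigma_{1,b_0},\sigma_{2,b_0})-\Phi_m(S_t,\sigma_{1,b_0}-\sigma_{1,c},\sigma_{2,b_0}-\sigma_{2,c}).$$
By (4) and (9), this equals $\Phi_m(S_t,\sigma_{1,0},\sigma_{2,0})+O\{t^\kappa(\epsilon+a_n^2)\}$.

Since $\widehat G_j(\cdot|x)$ is strictly decreasing, it orders independent responses drawn at $x$ in the same way as $1-F_j(\cdot|x)$, almost surely. Therefore
$$t^2\Phi_m(S_t,\sigma_{1,0},\sigma_{2,0})=f(x)^2P_m,$$
where $P_m$ is computed for the intervals $(\gamma_j(t|x),\gamma_j(2t|x)]$. Their closed product lies in $\Gamma\cap(0,3t]^2$, and $P_2\asymp t^{\kappa+2}$. Proposition 3.1 and $|\eta(x)-\eta(x_0)|\lesssim\epsilon$ now yield
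$$ET_1^*\asymp t^{\kappa+2},\qquad|E\{T_2^*-\eta(x_0)T_1^*\}|\lesssim\epsilon t^{\kappa+2}.\tag{11}$$

*Step 2: variances.* Let $\Psi$ be the kernel of the U-statistic $T_m(z,b,c)$, with $b\le c$ and $t\le z\le1/4$. The statistic $T_m(z,c,b)$ is treated symmetrically. Hoeffding's decomposition gives
$$\operatorname{Var}T_m(z,b,c)\lesssim\sum_{\emptyset\ne A\subset\{i,i',i''\}}n^{-|A|}E\{E(\Psi|A)^2\},\tag{12}$$
where the conditioning is on the observations indexed by $A$.

If $\Psi\ne0$, then both transformed responses of observation $i$ are at most $2z$. Given $X_i$, this has probability $O(z^\kappa)$. Moreover $V_{i'}^{(1)}\le4t$ and $V_{i''}^{(2)}\le4t$, by Lemma 3.1, $(\mathcal F)$ and $c^s=o(t)$. Bound $\phi_m$ by the product of these three indicators. After division by $(z^\kappa t^2)^2$, the terms of (12) have the following bounds, up to constants.

- If $i\in A$, the bound is $(nh^pz^\kappa)^{-1}$, multiplied by $(nb^pt)^{-1}$ if $i'\in A$, and by $(nc^pt)^{-1}$ if $i''\in A$.
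- If $A=\{i'\}$ or $\{i''\}$, it is $(nh^pt)^{-1}$.
- If $A=\{i',i''\}$, it is $(nh^pt)^{-1}(nc^pt)^{-1}$. Indeed, the integral of the three kernels over $X_i$ is $O(h^{-p}c^{-p})$, and it vanishes unless $\|X_{i'}-x_0\|\le2h$ and $\|X_{i'}-X_{i''}\|\le2c$.

As $nc^pt=1$, the first term of (3) has standard deviation $O(\epsilon t^{\kappa+2})$. If $L\ge1$, the $\ell$th summand has standard deviation at most a constant times
$$t^{\kappa+2}\{v_\ell^{1/2}+(nh^pt)^{-1/2}\},\qquad v_\ell:=(n^2h^pt_\ell^{\bar\kappa}b_\ell^pt)^{-1}.$$
In this case $b_0^s\asymp t\epsilon$, so $v_0\asymp\epsilon^{2+2(D-D_2)}\le\epsilon^2$. By $D\ge D_1$ and (8),
$$v_L\le\epsilon^2(t/t_L)^{\bar\kappa}\lesssim\epsilon^22^{-L\bar\kappa/(2\tau)}.$$
The sequence $v_\ell2^{\ell\bar\kappa/(2\tau)}$ is geometric, so it is bounded by its values at the endpoints. Hence $\sum_\ell v_\ell^{1/2}\lesssim\epsilon$. Finally,
$$L(nh^pt)^{-1/2}\le L\epsilon t^{(\bar\kappa-1)/2}=o(\epsilon).$$

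Both $T_1^*$ and $T_2^*$ thus have standard deviation $O(\epsilon t^{\kappa+2})$. By (11), the event $T_1^*<ET_1^*/2$ has probability $O(\epsilon^2)$. Outside it,
$$|\widehat\eta_n-\eta(x_0)|\lesssim t^{-\kappa-2}|T_2^*-\eta(x_0)T_1^*|,$$
and the right side has second moment $O(\epsilon^2)$. ∎

The lower bounds use the following family of laws. For finite measures, write $d_H^2(P,\widetilde P):=\int(\sqrt{dP}-\sqrt{d\widetilde P})^2$. This quantity is subadditive under sums of measures and under products of probability measures. Its value for two Poisson processes is at most its value for their intensities. For probability measures, $d_H$ bounds the total variation distance.

**Lemma A.1.** *Let $\epsilon$ be small and $k:=\bar\kappa-\epsilon$. For $|a|,|\Delta|\le\epsilon/4$ and $\xi\in\{-1,1\}$, there are laws $P_{a,\xi,\Delta}$ of $(Y^{(1)},Y^{(2)})$ with the following properties. All constants depend only on $\bar\kappa$ and $\tau$.*

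*(i) The margins are continuous, depend only on $a$, and change by $O(t|a-\tilde a|)$ in total variation when $a$ is replaced by $\tilde a$.*

*(ii) Condition (1) holds with $\kappa=k+a\xi/2-2\Delta$ and $C=\theta t^{k-\kappa}$, for a constant $\theta>0$.*

*(iii) There are positive measures $P'_a$ and $P''_{\xi,\Delta}$ with $P_{a,\xi,\Delta}=P'_a+P''_{\xi,\Delta}$ and*
$$d_H^2(P'_a,P'_{\tilde a})\lesssim t(a-\tilde a)^2,\qquad d_H^2(P''_{\xi,\Delta},P''_{\xi,\widetilde\Delta})\lesssim t^{\bar\kappa}(\Delta-\widetilde\Delta)^2.$$

**Proof.** We construct $(W_1,W_2)$ on $(0,1)^2$ and set $Y^{(j)}=1/W_j$. Note that $t^\epsilon\to1$. Put
$$\pi(u):=\min(1,u/t),\qquad(a_1,a_2):=(a,-a),\qquad(\mu_1,\mu_2):=\Big(\frac k2+\frac\xi4,\frac k2-\frac\xi4\Big).$$
Define distribution functions $G_j$ and $H_j$ on $(0,1)$ by
$$G_j^{-1}(u):=u\,\pi(u)^{a_j},\qquad H_j(u):=u^{\mu_j}\pi(u)^{-\Delta},$$
and let $g_j$ be the density of $G_j$.

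*Construction.* Let $\chi(u):=u^{1+\epsilon}/9$, and take independent $E_j\sim H_j$. Let $J$ be the law of
$$\big(\max\{E_1,\chi(E_2)\},\ \max\{E_2,\chi(E_1)\}\big).$$
Its distribution function equals $H_1(u)H_2(v)$ whenever $\chi(v)\le u$ and $\chi(u)\le v$. Its margins are $J_j(u)=H_j(u)H_{3-j}[\min\{1,\chi^{-1}(u)\}]$, with densities $q_j$.

On $[t,1)$, the $q_j$ are uniformly bounded and free of $\Delta$. On $(0,t)$, $J_j$ is a continuous piecewise power function, with exponents $k+O(\epsilon)$ and a breakpoint at $\chi(t)$. Also $J_j(t)\asymp t^k$, and $|\partial_\Delta\ln q_j(u)|\lesssim1+\ln(t/u)$ for $u<t$. With $\lambda:=(\bar\kappa-1)/2$, we obtain, for $u<t$,
$$q_j(u)+|\partial_\Delta q_j(u)|\lesssim t^{k-1}(u/t)^\lambda,\qquad g_j(u)\ge\tfrac34(u/t)^\lambda.\tag{13}$$
Choose a constant $\theta\in(0,1/4]$ such that $\theta q_j\le\pi^\lambda/4$ on $(0,1)$.

Let $U$ be the uniform law on $(1/2,1)$. Identifying densities with measures, define
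$$P_{a,\xi,\Delta}:=\theta J+\{(g_1-\theta q_1)\mathbb 1_{(0,1/4]}\}\otimes U+U\otimes\{(g_2-\theta q_2)\mathbb 1_{(0,1/4]}\}+R.$$
Here $R$ is the measure of product form on $(1/4,1)^2$ that completes the margins to $G_1$ and $G_2$. It exists because the two missing marginal densities are at least $1-1/4-1/2$ and have equal mass. It depends only on $\xi$. Since $\int|\partial_ag_j|\lesssim t$, property (i) follows.

*The joint tail.* We have $u^{1+|a|}\le G_j^{-1}(u)\le u^{1-|a|}$ and $(1-|a|)(1+\epsilon)\ge1+|a|$. For $(u,v)\in\Gamma\cap(0,1]^2$, this gives
$$\chi\{G_2^{-1}(v)\}\le v^{1+|a|}/9\le u^{1+|a|}\le G_1^{-1}(u),$$
and likewise with the coordinates exchanged. Only $\theta J$ charges $(0,1/4]^2$. Hence, on $\Gamma\cap(0,1/4]^2$,
$$Q(u,v)=\theta u^{\mu_1}v^{\mu_2}\pi(u)^{\rho_1}\pi(v)^{\rho_2},\qquad\rho_j:=\mu_ja_j-\Delta(1+a_j).$$
Take $\Lambda(u,v):=\theta u^{\mu_1}v^{\mu_2}(u/t)^{\rho_1}(v/t)^{\rho_2}$. Its order is $k+\rho_1+\rho_2=k+a\xi/2-2\Delta$. For $z:=\max(u,v)\le1/4$,
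$$|Q/\Lambda-1|\lesssim\epsilon\ln\max(1,z/t)\lesssim\epsilon(z/t)^\tau=z^\tau.$$
For $z>1/4$, (1) holds because $Q$ and $\Lambda$ are bounded. This proves (ii).

*The decomposition.* Set
$$P'_a:=\{(g_1-\pi^\lambda/2)\mathbb 1_{(0,t)}\}\otimes U+U\otimes\{(g_2-\pi^\lambda/2)\mathbb 1_{(0,t)}\}.$$
Then $P''_{\xi,\Delta}:=P_{a,\xi,\Delta}-P'_a$ is positive and free of $a$. By (13), $g_j-\pi^\lambda/2\ge g_j/3$ on $(0,t)$. Together with $\int_0^t(\partial_ag_j)^2/g_j\lesssim t$, this gives the first bound in (iii).

In $P''$, the parameter $\Delta$ enters through $J$ and through the densities $\pi^\lambda/2-\theta q_j\ge\pi^\lambda/4$ on $(0,t)$. By (13), the latter contribute $O\{t^{2k-1}(\Delta-\widetilde\Delta)^2\}$ to $d_H^2$.

For $J$, first change $\Delta$ in $H_1$ only. This alters only the law of $\ln(t/E_1)$ given $E_1<t$, which is exponential with rate $\mu_1-\Delta$. The value of $E_1$ below $t$ affects the pair defining $J$ only if also $\chi(E_2)<t$. These two events occur together with probability $J_1(t)\asymp t^k$, so the contribution is $O\{t^k(\Delta-\widetilde\Delta)^2\}$. The same argument applies to $H_2$. Since $t^{2k-1}\le t^k\asymp t^{\bar\kappa}$, (iii) follows. ∎

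**Proof of Theorem 3.2 and of the lower bound in Theorem 2.1.** Let $X$ be uniform, and put
$$\zeta(x):=c_0\epsilon(1-\|x-x_0\|/h)_+,$$
where $c_0\le2^{-p-2}$ is a small constant. Implicit constants below do not depend on $c_0$ or $M$.

We construct two hypotheses, with $\kappa(x)=k+\zeta(x)/2$ and $\kappa(x)=k-\zeta(x)/2$. Both functions are $\beta$-Hölder with constant $c_0$. For $\beta'<\beta$, the $\beta'$-Hölder constant of $C=\theta t^{k-\kappa}$ is $O\{\epsilon h^{-\beta'}\ln(1/t)\}=o(1)$. The two values of $\eta(x_0)$ differ by at least $c_0\epsilon/\bar\kappa^2$. By Le Cam's inequality, it suffices to make the sample laws, possibly mixed over priors, at most $1/2$ apart in total variation.

*The exponent $D_1$.* Take $\epsilon=n^{-1/D_1}$ and the conditional laws $P_{0,1,\mp\zeta(x)/4}$. The margins are the same under both hypotheses. By Lemma A.1(iii), the sample laws satisfy $d_H^2\lesssim c_0^2nh^pt^{\bar\kappa}\epsilon^2=c_0^2$. For small $c_0$, this gives $R_n\ge R_n^\circ\gtrsim n^{-1/D_1}$.

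*The exponent $D_2$: priors.* We may assume $D_2>D_1$. Take $\epsilon=n^{-1/D_2}$ and $b:=(t\epsilon)^{1/s}$. The inequality $D_2>D_1$ implies $\nu(1+1/\tau)>p/\beta$, so $b\le h$.

For $i\in\mathbb Z^p$, define cubes and bumps by
$$A_i:=b(i+[0,1)^p),\qquad B_i(x):=\{1-2\operatorname{dist}(x,A_i)/b\}_+.$$
Colour the indices by their residues modulo two. Within each of the $2^p$ colours, the sets $\{B_i>0\}$ are disjoint. Let $\omega_i$ be independent uniform signs, and set
$$a(x):=\zeta(x)\sum_i\omega_iB_i(x).$$
Given fixed signs $\iota_i$, use at $x\in A_i$ the law $P_{a(x),\xi(x),\Delta(x)}$, where
$$\xi(x):=\iota_i\omega_i,\qquad\Delta(x):=\xi(x)\{a(x)-\zeta(x)\omega_i\}/4.\tag{14}$$
By Lemma A.1(ii), $\kappa(x)=k+\iota_i\zeta(x)/2$ on $A_i$, whatever the signs $\omega$. Also
$$t|a(x)-a(x')|\lesssim c_0t\epsilon\min(1,\|x-x'\|/b)\le c_0\|x-x'\|^s,$$
so $(\mathcal F)$ holds. The choices $\iota\equiv1$ and $\iota\equiv-1$ thus define priors on $\mathcal P$ for the two hypotheses.

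*The exponent $D_2$: distance between the mixtures.* Give the statistician two independent Poisson processes, with intensities $2n\,dx\,P'_{a(x)}$ and $2n\,dx\,P''_{\xi(x),\Delta(x)}$. Their superposition is a sample of Poisson size with mean $2n$, which is at least $n$ with probability tending to one. It therefore suffices to bound the total variation distance by $1/4$ in this experiment.

Pass from $\iota\equiv1$ to $\iota\equiv-1$ one colour at a time. At each step, condition on the signs $\omega$ of all other colours. The data over the sets $\{B_i>0\}$ of the current colour are then independent. The remaining data are independent of these and have the same law before and after the step.

Split the data over $\{B_i>0\}$ into two parts, which are independent given $\omega_i$.

- The first part consists of the $P''$-points over $A_i$. On $A_i$, the quantity $a(x)-\zeta(x)\omega_i$ is free of $\omega_i$. By (14), the law of this part depends only on $\iota_i\omega_i$. Call it $\mathsf J_{\iota_i\omega_i}$. Bounding by the total intensities gives $d_H^2(\mathsf J_+,\mathsf J_-)\le4nb^p$.
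- The second part consists of all other points. Its law $\mathsf M_{\omega_i}$ does not depend on $\iota_i$. Changing $\omega_i$ leaves $\xi$ unchanged outside $A_i$, and changes $a$ and $\Delta$ by $O(c_0\epsilon)$. Lemma A.1(iii) gives $d_H^2(\mathsf M_+,\mathsf M_-)\lesssim c_0^2nb^pt\epsilon^2$. This distance is zero unless $\{B_i>0\}$ meets $\{\zeta>0\}$.

Write $d\mathsf M_\pm=(1\pm\alpha)\,d\overline{\mathsf M}$ and $d\mathsf J_\pm=(1\pm\alpha')\,d\overline{\mathsf J}$, where bars denote averages of the two laws. Averaging over $\omega_i$ gives the density $1+\iota_i\alpha\alpha'$ with respect to $\overline{\mathsf M}\otimes\overline{\mathsf J}$. For $|y|\le1$,
$$y^2\le(\sqrt{1+y}-\sqrt{1-y})^2\le2y^2.$$
The squared Hellinger distance between the two mixtures is therefore at most
$$2\,d_H^2(\mathsf M_+,\mathsf M_-)\,d_H^2(\mathsf J_+,\mathsf J_-)\lesssim c_0^2n^2b^{2p}t\epsilon^2.$$
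Only $O\{(h/b)^p\}$ indices contribute. Their sum is at most a constant times
$$c_0^2n^2h^pb^pt\epsilon^2=c_0^2n^2\epsilon^{2D_2}=c_0^2.$$
This bound is uniform in the conditioning. Each of the $2^p$ steps thus costs $O(c_0)$ in total variation, and a small enough $c_0$ completes the proof. ∎

**Proof of Theorem 3.3.** Condition as in the proof of Theorem 3.1; all limits below are uniform on the event of Lemma 3.1. Put $k_n:=Nh_n^pt^{\bar\kappa}\asymp\epsilon^{-2}\lambda_n^{-p}$. The inequalities leading to (7) have polynomial slack, so (7)–(11) remain valid with the new bandwidths. The relative bias is thus $O(\epsilon)=o(k_n^{-1/2})$. Step 1 also gives
$$ET_1^*\sim f(x_0)^3t^{\bar\kappa+2}\,\bar\kappa\int_{[1,2]^2}\Lambda(u,v|x_0)\,du\,dv.\tag{15}$$

By the bounds following (12), each summand of the correction in (3), divided by $t^{\bar\kappa+2}$, has variance at most a constant times
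$$v_0+(nh_n^pt_L^{\bar\kappa})^{-1}+(nh_n^pt)^{-1}.$$
This is $O(\epsilon^{2+\delta})$ for some $\delta>0$, by $D_1>D_2$, (8) and $\bar\kappa>1$. As $L=O(\ln n)$, the centered correction is negligible.

For the first term of (3), we have $n(\lambda_nc)^pt\to\infty$. Every Hoeffding component other than $A=\{i\}$ therefore has variance $o(t^{2\bar\kappa+4}/k_n)$.

Write $\widehat V_i$ for the pair with coordinates $\widehat G_j(Y_i^{(j)}|X_i)$. By (9) and Lemma 3.1, $\sigma_{j,\lambda_nc}([0,u])\to f(x_0)u$ uniformly on $[1,2]$. The remaining component of $T_2^*-\eta(x_0)T_1^*$ is consequently the centered average of the independent variables
$$K_{h_n}(x_0-X_i)\,t^2\Big\{f(x_0)^2\psi(\widehat V_i/t)+o(1)\mathbb 1_{(\widehat V_i\in[0,2t]^2)}\Big\}.$$

The function $\psi^2$ is a finite sum of products of left-continuous functions of bounded variation, each constant on $[0,1]$ and zero beyond $2$. Its conditional expectation is therefore a bounded linear functional of $S_t$ restricted to $[1,2]^2$. By (6) and the continuity assumption, the variance of the average is
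$$\frac{t^{2\bar\kappa+4}}{k_n}\Big\{f(x_0)^5\|K\|_2^2\int\psi^2\,d\Lambda^*+o(1)\Big\}.$$
After multiplication of the average by $k_n^{1/2}t^{-\bar\kappa-2}$, each term contributes $O(k_n^{-1/2})$, so Lindeberg's condition holds. Since $T_1^*/ET_1^*\to1$ in probability, (15) and Slutsky's lemma give the result. The truncation has no asymptotic effect because $0<\eta(x_0)<1$. ∎
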